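\documentclass[aps,pre,onecolumn,notitlepage,amsmath,amssymb]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\UU}{\mathcal{U}}

\begin{document}

\title{Permanent death and complete rebirth in deterministic\\
inhibitory networks of large fixed in-degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Inhibition silences neurons, yet simulations of sparse networks show that
stronger inhibition can bring them back. This effect has so far been explained
by replacing the recurrent input with noise. Here we prove it for the
deterministic dynamics. We consider leaky integrate-and-fire neurons with
instantaneous synapses, $K$ random inputs each, and independent, uniformly
distributed supra-threshold excitabilities and initial potentials. The network
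size diverges at fixed $K$ before the observation time does. Let $K$ be large
and let the coupling satisfy $g\ge K^{1/3}(\ln K)^7$. If the excitabilities are
bounded away from threshold, then almost every neuron fires infinitely often,
with arbitrarily long silences and arbitrarily long uninhibited bursts. If they
reach down to threshold, the fraction of dead neurons is positive but at most
$e^{-K/200}$. In a fully coupled network, by contrast, only a fraction
$O(g^{-1/2})$ survives. For sufficiently broad distributions of excitabilities
we also find an interval of couplings, independent of $K$, in which a positive
fraction of the sparse network dies forever, contrary to the prediction of
activation theory. For such distributions, when bounded away from threshold,
and for large $K$, the infinite-time fraction of active neurons is thus
re-entrant: it equals one, drops below one, and returns exactly to one.
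Finally, under the additional hypothesis that the dynamics is asynchronous,
rebirth at large $K$ already occurs above a coupling that does not depend
on $K$.
\end{abstract}

\maketitle

\section{Introduction}

Mutual inhibition is a basic way of making the units of a network compete. The
competition may end with a fixed group of winners, as in oscillator
death~\cite{bressloff}. It may also go on indefinitely, with different groups
taking the lead in turn, and this winnerless regime has been proposed as a
substrate for sensory coding~\cite{rabinovich}. Which outcome prevails matters
in particular for the striatum, whose projection neurons inhibit one another
through sparse connections and fire in irregular bursts.

In a model of this structure Ponzi and Wickens found that stronger synapses can
increase the number of firing cells~\cite{ponzi}. The same was later seen with
leaky integrate-and-fire (LIF) neurons~\cite{berke}. Angulo-Garcia, Luccioli,
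Olmi and Torcini~\cite{source} identified the two ingredients of the effect,
namely heterogeneous excitabilities and random dilution. In their simulations
the fraction $n_A$ of active neurons decreases with the coupling $g$ in a fully
coupled network (\emph{death}), whereas in a sparse one it goes through a
minimum and climbs back towards one (\emph{rebirth}). The picture persists with
transmission delays~\cite{delay}.

The explanation given in Ref.~\cite{source} treats the input of a neuron as a
Poisson train~\cite{brunel,richardson} and rebirth as a Kramers escape. It
reproduces the simulations well, but it builds in the answer to the long-time
question. A Poisson train has arbitrarily long gaps, so every neuron fires
sooner or later at every $g$. According to this theory the minimum of $n_A$
disappears as the observation time grows. The network, however, contains no
noise, and it is not clear that it can produce the required fluctuations, or
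keep producing them.

The rigorous literature known to us does not decide the point. The splitting
into active and inactive cells has been analyzed in stochastic inhibitory
models without leak~\cite{cottrell,fricker}. Finite deterministic networks are
known, under various hypotheses, to have periodic attractors, on which some
neurons may be dead~\cite{cessac,catsigeras}. In diluted networks, though,
simulations show that periodic motion is preceded by irregular transients whose
length grows rapidly with the size~\cite{zillmer,jahnke}, so that the limit of
large size should be taken first. Limit equations for sparse networks are
available in several settings~\cite{derrida,lacker,jabin,metz}, and relaxation
has recently been studied at arbitrary inhibition for the mean-field equation
with external noise~\cite{nnlif}. These works do not determine the fate of an
individual neuron in a noiseless network with quenched disorder.

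We address this question for the model of Ref.~\cite{source} with instantaneous
synapses and independent uniform initial potentials. The size diverges first,
at fixed in-degree $K$, and nothing is assumed about the statistics of the
spike trains. Our main result, Theorem~\ref{th:rebirth}, concerns large $K$ and
$g\ge K^{1/3}(\ln K)^7$. It states that the infinite-time fraction of active
neurons is \emph{exactly} one if the excitabilities are bounded away from
threshold, and that every neuron is in turn a winner and a loser for
arbitrarily long periods. Theorem~\ref{th:death} shows that, for broad enough
distributions, death at intermediate coupling is permanent. Under these
hypotheses death and rebirth are therefore true transitions, which survive at
infinite observation time.

Section~\ref{sec:model} introduces the model and its thermodynamic limit, and
Sect.~\ref{sec:FC} treats the fully coupled case. Death and rebirth in sparse
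networks are the subjects of Sects.~\ref{sec:death} and~\ref{sec:rebirth}.
Section~\ref{sec:async} lowers the coupling needed for rebirth under a
hypothesis of asynchrony, and Sect.~\ref{sec:disc} discusses the scope of the
results. Two proofs are deferred to the Appendices.

\section{Model and Methods}
\label{sec:model}

Each of $N$ neurons chooses $K$ inputs uniformly among the other $N-1$,
independently of the other neurons. We write $j\to i$ if $j$ is an input of
$i$. The membrane potentials obey
\begin{equation}
\dot v_i=I_i-v_i-G\sum_{j\to i}\sum_n\delta(t-t^j_n),\qquad G=g/K,\quad g>0 .
\label{eq:model}
\end{equation}
Neuron $i$ fires at time $t$ if $v_i(t^-)=1$. It is then reset to $0$, and any
pulses arriving at the same instant are applied after the reset. The
excitabilities $I_i$ are uniform in $[l_1,l_2]$, with $1\le l_1<l_2$, and the
initial potentials are uniform in $[0,1)$. All these variables are independent
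of one another and of the graph. We call $(I_i,v_i(0))$ the \emph{label} of $i$
and set
\[
b_i=I_i-1,\qquad a=l_1-1,\qquad B=l_2-1,\qquad \Delta=l_2-l_1 ,
\]
so that $b_i$ is uniform in $[a,B]$. Throughout, $c$ and $C$ denote positive
constants depending only on $l_1$ and $l_2$.

As in Ref.~\cite{source}, the indicator of interest is the fraction
$n_A^N(t_0,t_S)$ of neurons that fire in $[t_0,t_0+t_S]$. Here $t_0$ is a
discarded transient and $t_S$ is the observation time.

It is convenient to regard the reset as a self-inhibition, as is done for
spike-coding networks~\cite{boerlin}. Define
\[
y_i(t)=\sum_{t^i_n<t}e^{-(t-t^i_n)},\qquad Z_i(t)=G\sum_{j\to i}y_j(t).
\]
Integrating Eq.~\eqref{eq:model} gives
\begin{equation}
v_i(t^-)=I_i-(I_i-v_i(0))e^{-t}-y_i(t)-Z_i(t).
\label{eq:solution}
\end{equation}
Since $v_i(t^-)\le1$, with equality at a spike, we have
\begin{align}
y_i(t)+Z_i(t)&\ge b_i-l_2e^{-t} &&\text{at all times,}\label{eq:always}\\
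y_i(t)+Z_i(t)&< b_i &&\text{if $i$ fires at time $t$.}\label{eq:spike}
\end{align}
The inter-spike intervals of $i$ are at least $\ln(1+1/b_i)$. Summing a
geometric series,
\begin{equation}
y_i\le I_i\le l_2,\qquad\text{and}\qquad
y_i(t)\le l_2e^{-(t-s)}\ \text{ if $i$ does not fire in $[s,t)$.}
\label{eq:decay}
\end{equation}

For $N\to\infty$ at fixed $K$, the network upstream of a neuron becomes the
infinite rooted tree in which every vertex has $K$ children, its inputs, and
the labels are independent. Symbols without an index refer to the root. The
following is proved in Appendix~A.

\begin{proposition}
\label{pr:limit}
Almost surely, Eq.~\eqref{eq:model} has a unique solution on the tree. The
spike train of a neuron is a measurable function of the labels in its own
subtree, and the probability of a spike at any prescribed time is zero. For
finite $t_0$ and $t_S$, as $N\to\infty$, the fraction $n_A^N(t_0,t_S)$
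converges in probability to
\[
n_A(t_0,t_S)=\PP(\text{the root fires in }[t_0,t_0+t_S]).
\]
\end{proposition}

In particular, the $K$ input trains of a neuron are independent of one another
and of its label, and each has the law of the train of the root. The
infinite-time fraction of active neurons is
\begin{equation}
n_A^\infty=\lim_{t_0\to\infty}\ \lim_{t_S\to\infty}n_A(t_0,t_S)
=\PP(\text{the root fires infinitely often}).
\label{eq:ninf}
\end{equation}
Thus $n_A^\infty=1$ means that, for any $t_0$ and $\epsilon>0$, there is a
$t_S$ independent of $N$ for which $n_A^N(t_0,t_S)>1-\epsilon$ with probability
tending to one. A neuron with finitely many spikes is called \emph{dead}.

\section{Fully Coupled Networks: Few Survivors}
\label{sec:FC}

We begin with a rigorous counterpart of the winner-takes-all picture of
Ref.~\cite{source}. Put
\[
n_g=\sqrt{2B/(g\Delta)},\qquad z_g=B-\Delta n_g .
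\]
If $n_g<1$, then $a<z_g<B$ and
\begin{equation}
g\,\EE(b-z_g)_+=g\Delta n_g^2/2=B>z_g .
\label{eq:zg}
\end{equation}

\begin{proposition}
\label{pr:FC}
Let $K=N-1$. For every $\epsilon>0$ there is a $t_0$ such that
$n_A^N(t_0,\infty)\le n_g+\epsilon$ with probability tending to one as
$N\to\infty$.
\end{proposition}

\begin{proof}
We may assume $n_g<1$. By Eq.~\eqref{eq:zg} and the law of large numbers,
$G\sum_j(b_j-z_g)_+>z_g$ with probability tending to one. Let
$\bar Z=G\sum_jy_j$, so that $\bar Z-Gl_2\le Z_i\le\bar Z$ for all $i$. If
$\bar Z(t)\le z_g-l_2e^{-t}$, then Eq.~\eqref{eq:always} gives
$y_j(t)\ge(b_j-z_g)_+$ for all $j$, hence $\bar Z(t)>z_g$, a contradiction.
By Eq.~\eqref{eq:spike}, only neurons with $b_i>z_g-l_2e^{-t_0}-Gl_2$ can
therefore fire after $t_0$. Since $G\to0$, their fraction is asymptotically at
most $n_g+l_2e^{-t_0}/\Delta$.
\end{proof}

\section{Sparse Networks: Permanent Death}
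\label{sec:death}

Unlike a Poisson train, the train of a weakly inhibited neuron has bounded
gaps. It can therefore keep another neuron below threshold forever.

\begin{theorem}
\label{th:death}
The following hold for every $K\ge1$.
\begin{enumerate}
\item[(i)] If $g<a\ln(1+1/B)$, then $n_A^\infty=1$.
\item[(ii)] If $g(B-gl_1)>a$, then $n_A^\infty<1$. These couplings form a
nonempty interval whenever $B^2>4al_1$.
\item[(iii)] If $l_1=1$, then $n_A^\infty<1$ for every $g>0$, and
$n_A^\infty\le1-g/2+g^2l_2/B$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If the root is dead, Eq.~\eqref{eq:always} gives $\liminf Z\ge a$. Each
spike of $j$ contributes at most $1$ to $\int y_j\,dt$, so the long-time
average of $Z$ is at most $g/\ln(1+1/B)<a$, a contradiction.

(ii) Choose $\epsilon>0$ with $g[B-\epsilon-g(l_1+\epsilon)]>a+\epsilon$. With
positive probability the root has $b\le a+\epsilon$, all its inputs $j$ have
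$b_j\ge B-\epsilon$, and all their inputs have excitability at most
$l_1+\epsilon$. Then $Z_j\le g(l_1+\epsilon)$ by Eq.~\eqref{eq:decay}, and
$\liminf y_j\ge B-\epsilon-g(l_1+\epsilon)$ by Eq.~\eqref{eq:always}. Hence
$\liminf Z>b$, and the root is dead by Eq.~\eqref{eq:spike}.

(iii) Fix $T$ with $BT/2>2l_2+g(l_2+1)$. With positive probability all inputs
$j$ of the root have $b_j\ge B/2$, all their inputs $k$ have
$\ln(1+1/b_k)>T$, and $b<ge^{-T}$. Each $k$ then fires at most once in any
interval of length $T$, so the integral of $Z_j$ over such an interval is at
most $g(l_2+1)$. If $j$ did not fire in the interval, integrating
Eq.~\eqref{eq:always} would give $BT/2\le2l_2+g(l_2+1)$. Hence
$y_j\ge e^{-T}$ and $Z>b$ after time $T$, and the root is dead.

For the quantitative bound, $Z_j\le gl_2$ and Eq.~\eqref{eq:always} give
$\liminf Z\ge S$, where $S=G\sum_jb_j-g^2l_2$. This variable is independent of
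$b$, and $S\le gB-g^2l_2<B$. Hence the root is dead with probability at least
$\PP(b<S)\ge\EE S/B=g/2-g^2l_2/B$.
\end{proof}

The last argument also applies to the expected fraction of dead neurons at any
finite $N>K$. For $[l_1,l_2]=[1,1.5]$ and $g=0.1$, activation theory predicts
that $n_A=1$ is reached at $t_S\simeq5\times10^9$ (Fig.~1 of
Ref.~\cite{source}). In fact at least $2\%$ of the neurons, on average, stop
firing forever. For $[l_1,l_2]=[1.2,2]$, no neuron dies if $g<0.138$, and a
positive fraction dies if $1/3<g<1/2$.

At stronger coupling, the bound of Sect.~\ref{sec:FC} remains approximately
valid in a sparse network for a time exponential in $K/g$.

\begin{proposition}
\label{pr:finite}
Let $n_g<1$, $0<\epsilon<1$ and $t_0\ge\ln(3l_2/\epsilon)$. Then
\begin{equation}
\PP\Big(\inf_{[t_0,t_0+t_S]}Z<z_g-\epsilon\Big)\le
\zeta:=\Big(1+\frac{3Bt_S}{\epsilon}\Big)
\exp\Big(-\frac{\epsilon^2K}{18\,l_2B\,g}\Big).
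\label{eq:finite}
\end{equation}
Consequently $n_A(t_0,t_S)\le n_g+\epsilon/\Delta+\zeta$.
\end{proposition}

\begin{proof}
Let $M(t)=\EE Z(t)=g\,\EE y(t)$. Since $b$ and $Z$ are independent,
Eq.~\eqref{eq:always} and Jensen's inequality give
$M\ge g\,\EE(b-l_2e^{-t}-M)_+$. By Eq.~\eqref{eq:zg} this forces
\begin{equation}
M(t)>z_g-l_2e^{-t}.
\label{eq:mean}
\end{equation}
We may assume $z_g>\epsilon$. For $t\ge t_0$, the variable $Z(t)$ is a sum of
independent terms in $[0,Gl_2]$, with mean at least $z_g-\epsilon/3$. The
Chernoff bound gives
$\PP(Z(t)<z_g-2\epsilon/3)\le\exp[-\epsilon^2/(18Gl_2B)]$. Apply this on a grid
of spacing $\epsilon/(3B)$ starting at $t_0$. Since $e^tZ(t)$ is nondecreasing,
$Z\ge z_g-2\epsilon/3$ at a grid point implies $Z\ge z_g-\epsilon$ up to the
next one. The last assertion follows from Eq.~\eqref{eq:spike}.
\end{proof}

\section{Sparse Networks: Complete Rebirth}
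\label{sec:rebirth}

We call a neuron \emph{silent} on a time interval if it emits no spike there,
and \emph{free} if it receives none. By Eqs.~\eqref{eq:always}
and~\eqref{eq:decay}, a neuron that is free for longer than
$\ln[(g+2)l_2/b_i]$ must fire. It then keeps firing at its natural frequency as
long as it remains free.

\begin{theorem}
\label{th:rebirth}
There is a $K_0=K_0(l_1,l_2)$ such that the following hold whenever
\begin{equation}
K\ge K_0,\qquad g\ge K^{1/3}(\ln K)^7 .
\label{eq:range}
\end{equation}
\begin{enumerate}
\item[(i)] If $l_1>1$, then $n_A^\infty=1$. Moreover, take any $T>0$ and
finitely many neurons of the tree, none upstream of another, and prescribe for
each of them either ``silent'' or ``free''. Almost surely, the integers $t$ for
which this pattern is realized on $[t,t+T]$ form a set of positive upper
density.
\item[(ii)] If $l_1=1$, then $n_A^\infty\ge1-e^{-K/200}$.
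\end{enumerate}
\end{theorem}

By Theorem~\ref{th:death}(iii), the exact equality in (i) requires $l_1>1$. The
randomness of the initial state is also needed. Suppose $ga\ge Bl_1$, and start
the odd generations of the tree close to threshold and the even ones at reset.
Then there is a solution in which the former fire freely and the latter never
fire. The proof must show that the dynamics does not settle into such a frozen
state, nor into a rhythm that always leaves some neurons out.

There are three steps. We first show that even the most excitable neurons are
rarely released from inhibition. We deduce that the labels of finitely many
generations, however many, give little information on firing at late times.
This yields silences of moderate length, which are then amplified from one
generation to the next. We write
\[
L=\ln K,\qquad \Lambda=\ln g,\qquad \gamma=\min(G,1).
\]
In the first two steps we assume Eq.~\eqref{eq:range} with $K_0$ sufficiently
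large. In particular,
\begin{equation}
\gamma K\ge K^{1/3},\qquad
\gamma^{3/2}K=\min(g^{3/2}K^{-1/2},K)\ge L^{21/2}.
\label{eq:gamma}
\end{equation}

\subsection{The fluctuation-driven regime}

Instantaneous inhibition stops a population volley as soon as it begins.

\begin{lemma}
\label{le:volley}
The probability that the root fires in any given interval of length at most
$6\Lambda$ is at most $\rho=C_0L^2/(\gamma K)$, where $C_0$ depends only
on $B$.
\end{lemma}

\begin{proof}
Let $w=1+\ln(G/\gamma)$ and $p_*=C_1L/(\gamma K)$, with $C_1=\max(8,2eB)$. Fix
$s$, and let $p(t)$ be the probability of firing in $[s,t]$. By
Proposition~\ref{pr:limit}, $p$ is continuous and $p(s)=0$.

Suppose $p(s+w)>p_*$, and choose $t_*\in(s,s+w)$ with $p(t_*)=p_*$. Outside an
event of probability $e^{-Kp_*/8}\le1/K$, at least $Kp_*/2$ inputs fire in
$[s,t_*]$. In that case, throughout $(t_*,s+w]$,
\[
Z\ge \tfrac12GKp_*e^{-w}=\frac{C_1L}{2e}\ge B ,
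\]
and the root cannot fire there. Thus $p(s+w)\le p_*+1/K\le2p_*$ in all cases.
Finally $\Lambda=\ln G+L\le w-1+L\le wL$, so an interval of length $6\Lambda$
is covered by at most $7L$ intervals of length $w$.
\end{proof}

For $s\ge2\Lambda$ consider the windows
\[
W=[s,s+4\Lambda],\qquad W'=[s-2\Lambda,s+4\Lambda].
\]
Let $X_j$ be the set of spikes of input $j$ in $W'$. For $X=(X_1,\dots,X_K)$
define
\[
m(X)=\inf_{t\in W}\ G\sum_{j=1}^K\ \sum_{u\in X_j,\ u<t}e^{-(t-u)} .
\]
Spikes preceding $W'$ contribute at most $gl_2e^{-2\Lambda}$ to $Z$ on $W$.
Hence
\begin{equation}
m(X)\le\inf_WZ\le m(X)+l_2/g .
\label{eq:m}
\end{equation}
Whatever its excitability, the root can fire in $W$ only if $m(X)<B$. We now
show that this event is rare.

\begin{lemma}
\label{le:fluct}
Uniformly in $s\ge2\Lambda$, we have $\PP(m(X)<B)\le CL^{-11/4}$.
\end{lemma}

\begin{proof}
The idea is that if $m$ often fell below $B$, it would often fall somewhat
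further, and too many neurons would fire. Set $\delta=\sqrt\gamma/L$ and
$h=\delta B/4$. Obtain $X'$ from $X$ by replacing each $X_j$ with the empty
set, independently, with probability $\delta$.

\emph{Erasing changes the law little.} Let
$p=\PP(X_j\neq\emptyset)\le\rho\le1/2$. The law of $X'_j$ has density
$1-\delta$ on nonempty sets and $1+\delta p/(1-p)$ on the empty set, relative
to that of $X_j$. The second moment of this density is $1+\delta^2p/(1-p)$. The
joint density therefore has second moment at most
$e^{2K\delta^2\rho}=e^{2C_0}$. By the Cauchy--Schwarz inequality,
\begin{equation}
\PP(m(X')<B-h)^2\le e^{2C_0}\,\PP(m(X)<B-h).
\label{eq:f1}
\end{equation}

\emph{Erasing lowers the minimum.} Fix $X$ with $m(X)<B$, and a time in $W$ at
which the sum defining $m$ has a value $z<B$. Write $z=\sum_jz_j$, where the
contribution of input $j$ satisfies $0\le z_j\le\min(Gl_2,B)\le\gamma l_2$. If
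$z\le B/2$, then $m(X')<B-h$ surely. Otherwise let $R$ be the sum of the erased
contributions. It has mean $\delta z>2h$ and second moment at most
$(\delta z)^2+\delta z\gamma l_2$. The Paley--Zygmund inequality gives
\[
\PP(R\ge h\mid X)\ge\frac14\Big(1+\frac{\gamma l_2}{\delta z}\Big)^{-1}
\ge\frac cL .
\]
Consequently
\begin{equation}
\PP(m(X')<B-h)\ge\frac cL\,\PP(m(X)<B).
\label{eq:f2}
\end{equation}

\emph{A lower minimum forces a spike.} For large $K$ we have $h\le\Delta$.
Also $hg\ge B\gamma^{3/2}K/(4L)\ge6l_2$, by Eq.~\eqref{eq:gamma}. Suppose that
$m(X)<B-h$ and $b>B-h/2$. By Eqs.~\eqref{eq:m} and~\eqref{eq:always}, at some
$t\in W$ we have $y(t)>h/2-2l_2/g\ge l_2/g$. Without a spike in $W'$ we would
have $y(t)\le l_2/g^2$, so the root fires in $W'$. Since $b$ is independent of
$X$, Lemma~\ref{le:volley} yields
\begin{equation}
\frac{h}{2\Delta}\,\PP(m(X)<B-h)\le\rho .
\label{eq:f3}
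\end{equation}

Combining Eqs.~\eqref{eq:f1}--\eqref{eq:f3} with Eq.~\eqref{eq:gamma},
\[
\PP(m(X)<B)^2\le\frac{CL^2\rho}{h}\le\frac{CL^5}{\gamma^{3/2}K}\le CL^{-11/2}.
\qedhere
\]
\end{proof}

\subsection{Unpredictability of the winners}

Lemma~\ref{le:fluct} averages over the disorder. It does not prevent the same
few neurons from being released from inhibition every time. To exclude this we
condition on more and more generations of labels, in the spirit of the endogeny
problem for recursions on trees~\cite{aldous}. The tool that keeps the estimate
from deteriorating is the following inequality, proved in Appendix~B.

\begin{lemma}
\label{le:hyper}
Let $(\xi_j,X_j)$, $1\le j\le K$, be independent pairs, where $\xi_j$ is a
random vector and $X_j$ is a random finite set of times. Assume that
$\PP(X_j\ne\emptyset\mid\xi_j)\le\epsilon$ almost surely, with
$0<\epsilon\le1$. Let $f\ge0$ be a bounded measurable function that does not
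decrease when any argument is replaced by $\emptyset$. Then, with
$q=1+1/\epsilon$,
\[
\big\|\,\EE[f(X_1,\dots,X_K)\mid\xi_1,\dots,\xi_K]\,\big\|_q
\le\|f(X_1,\dots,X_K)\|_2 .
\]
\end{lemma}

Let $\FF_n$ be generated by the labels at distance less than $n$ from the root,
with $\FF_0$ trivial. Put
$p_n(W)=\PP(\text{the root fires in }W\mid\FF_n)$ and $\eta=1/(6L)$.

\begin{lemma}
\label{le:unpred}
For every $n\ge0$ and every $W=[s,s+4\Lambda]$ with $s\ge2n\Lambda$,
\[
\PP\big(p_n(W)>\eta\big)\le K^{-3}.
\]
\end{lemma}

\begin{proof}
For $n=0$, Lemma~\ref{le:volley} gives $p_0(W)\le\rho\le\eta$. Assume the claim
for $n$, and let $s\ge2(n+1)\Lambda$. For each input $j$, let $\xi_j$ list the
labels in its subtree at distance less than $n$ from $j$. Call $j$ exceptional
if $\PP(X_j\ne\emptyset\mid\xi_j)>2\eta$. The interval $W'$ is covered by two
windows to which the induction hypothesis applies, so $j$ is exceptional with
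probability at most $2K^{-3}$.

Set $\hat X_j=\emptyset$ if $j$ is exceptional, and $\hat X_j=X_j$ otherwise.
The pairs $(\xi_j,\hat X_j)$ satisfy the hypothesis of Lemma~\ref{le:hyper}
with $\epsilon=2\eta$, that is, with $q=1+3L$. Let $f$ be the indicator of
$\{m<B\}$, which can only increase when an input is erased. By
Lemma~\ref{le:fluct},
\[
\|f(\hat X)\|_2^2\le CL^{-11/4}+2K^{-2}\le(\eta/e)^2 .
\]
If the root fires in $W$, then $f(\hat X)=1$. Since the label of the root is
independent of all the pairs,
$p_{n+1}(W)\le\EE[f(\hat X)\mid\xi_1,\dots,\xi_K]$. Lemma~\ref{le:hyper} and
Markov's inequality now give
\[
\PP\big(p_{n+1}(W)>\eta\big)\le\eta^{-q}(\eta/e)^q=e^{-q}\le K^{-3}.\qedhere
\]
\end{proof}

\subsection{Amplification of the silences}

Even if each input of a neuron pauses infinitely often, the inputs might never
pause together. We need a notion of recurrence that is preserved under
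intersections of independent events.

Fix a free ultrafilter $\UU$ on the positive integers. It serves only to
extract limits of all bounded sequences consistently. For a sequence of events
$A=(A_t)_{t\in\mathbb N}$, let $\langle A\rangle$ be the weak $L^2$ limit of
their indicators along $\UU$. This is the function of the labels, with values
in $[0,1]$, characterized by
\begin{equation}
\EE[1_D\langle A\rangle]=\lim_{\UU}\PP(D\cap A_t)
\qquad\text{for every event }D .
\label{eq:weak}
\end{equation}
For given labels, we say that $A$ is \emph{possible} if $\langle A\rangle>0$.
The following rules hold almost surely.
\begin{enumerate}
\item[(a)] The map $A\mapsto\langle A\rangle$ is finitely additive. If
$D\cap A_t\subset A'_t$ for all large $t$, then
$\langle A\rangle\le\langle A'\rangle$ on $D$.
\item[(b)] If $A$ and $A'$ depend on two fixed disjoint sets of labels, then so
do $\langle A\rangle$ and $\langle A'\rangle$, and
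$\langle A\cap A'\rangle=\langle A\rangle\langle A'\rangle$.
\item[(c)] Where $A$ is possible, $A_t$ occurs infinitely often. If $A$ is
almost surely possible for every $\UU$, then almost surely it occurs on a set
of times of positive upper density.
\end{enumerate}
Rule (a) is immediate from Eq.~\eqref{eq:weak}. For (b), the functions of a
given set of labels form a weakly closed subspace. The product formula follows
by testing against products of a function of the first set, a function of the
second, and a function of the remaining labels; these span a dense subspace.
For (c), let $D$ be the event that $A_t$ occurs finitely often. Then
$\PP(D\cap A_t)\to0$, so $\langle A\rangle=0$ on $D$. Next let $D$ be the event
that the occurrences have density zero. The time averages of $\PP(D\cap A_t)$
tend to zero, so this sequence tends to zero along some $\UU$. If
$\langle A\rangle>0$ almost surely for that $\UU$, then $\PP(D)=0$.

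For a bounded interval $W\subset\mathbb R$, we say that a neuron \emph{can be
silent on $W$} if the sequence of events ``it is silent on $t+W$'' is possible.
Let
\[
\pi(T)=\sup_{W}\ \PP(\text{the root cannot be silent on }W),
\]
where $W$ ranges over closed intervals of length $T$. This is a nondecreasing
function of $T$.

Under Eq.~\eqref{eq:range} we have, for every $\UU$,
\begin{equation}
\pi(4\Lambda)\le K^{-3}.
\label{eq:seed}
\end{equation}
Indeed, let $W$ have length $4\Lambda$ and let
$\phi=\langle\text{the root fires in }t+W\rangle$. For $D\in\FF_n$,
Lemma~\ref{le:unpred} gives
\[
\EE[1_D\phi]=\lim_\UU\EE[1_D\,p_n(t+W)]\le\eta\,\PP(D)+(1-\eta)K^{-3}.
\]
The bound does not depend on $n$, so it extends by approximation to every event
$D$. Taking $D=\{\phi=1\}$ proves Eq.~\eqref{eq:seed}.

Theorem~\ref{th:rebirth} now follows from the next lemma. Its mechanism is that
silent inputs make a neuron free, while a few free inputs acting in relay make
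their target silent for longer. The same alternation of ``all'' and ``some''
underlies amplification in monotone formulas~\cite{valiant} and games on random
trees~\cite{holroyd}.

\begin{lemma}
\label{le:amplify}
There are $K_1$ and $g_1$, depending only on $l_1$ and $l_2$, with the
following property. If $K\ge K_1$, $g\ge g_1$ and Eq.~\eqref{eq:seed} holds for
every $\UU$, then conclusions (i) and (ii) of Theorem~\ref{th:rebirth} hold.
\end{lemma}

\begin{proof}
Let $\beta=a$ if $a>0$, and $\beta=B/2$ if $a=0$. Suppose that $T\ge4\Lambda$
and $\pi(T)\le K^{-3}$. Divide an interval $W$ of length $2T$ into four closed
intervals of length $T/2$. Assign to them four disjoint groups of
$k=\lfloor K/4\rfloor$ inputs of the root.

Let $j$ belong to the group assigned to $J$, and let $J^+$ be the interval of
length $T$ with the same right endpoint as $J$. Call $j$ \emph{ready} if
$b_j\ge\beta$ and each input of $j$ can be silent on $J^+$. These events are
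independent for different $j$, and each fails with probability at most
\[
r=K\pi(T)+\PP(b<\beta).
\]
If the inputs of a ready neuron $j$ are all silent on $t+J^+$, then
$Z_j\le gl_2e^{-T/2}\le l_2/g$ on $t+J$. For large $g$ and $t$,
Eq.~\eqref{eq:always} then gives $y_j\ge\beta/2$ on $t+J$.

Suppose each group contains at least $k/4$ ready neurons. The set of ready
neurons takes finitely many values, and we apply rules (a) and (b) to each
value. It is then possible that all inputs of all ready neurons are silent on
their respective intervals, for the same $t$. When this happens,
$Z\ge Gk\beta/8\ge g\beta/40\ge B$ throughout $t+W$. So the root can be silent
on $W$, and we have proved
\begin{equation}
\pi(2T)\le4\,\PP\big(\mathrm{Bin}(k,r)>3k/4\big).
\label{eq:rec}
\end{equation}

If $a>0$, then $r=K\pi(T)\le\pi(T)^{2/3}$. For large $K$, Eq.~\eqref{eq:rec}
gives
\[
\pi(2T)\le4\cdot2^k\,\pi(T)^{k/2}\le\pi(T)/2 .
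\]
Iterating from Eq.~\eqref{eq:seed}, we find $\pi(2^n\cdot4\Lambda)\to0$. Since
$\pi$ is nondecreasing, it vanishes identically. Thus, for every $T$ and $\UU$,
almost surely every neuron can be silent on $[0,T]$. A pattern as in
Theorem~\ref{th:rebirth}(i) requires the silence of finitely many neurons with
disjoint subtrees. It is almost surely possible by (b), and has positive upper
density by (c). In particular the root is free on arbitrarily long and
arbitrarily late intervals, so it fires infinitely often.

If $a=0$, then $r\le1/2+K^{-2}\le5/8$. Hoeffding's inequality and
Eq.~\eqref{eq:rec} give $\pi(2T)\le4e^{-k/32}\le K^{-3}$. By iteration and
monotonicity, $\pi(T)\le4e^{-k/32}$ for all $T$. The event that a given input
cannot be silent on $[0,T]$ increases with $T$. Hence, outside an event of
probability $4Ke^{-k/32}\le e^{-K/200}$, all inputs of the root can be silent
on $[0,T]$ for every integer $T$. By (b) and (c), and since $b>0$ almost
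surely, the root then fires infinitely often.
\end{proof}

\section{Effect of Asynchrony}
\label{sec:async}

Theorem~\ref{th:rebirth} allows the population activity to depend on time in an
arbitrary way. The simulations of Ref.~\cite{source} show no collective
oscillations. If their absence is assumed, in the following form, the condition
on $g$ can be greatly weakened.

An event $D$ depending on finitely many labels defines a subpopulation of
neurons. We call the network \emph{asynchronous} if, for every such $D$,
\begin{equation}
\PP(D,\ \text{the root fires in }[t+1,t+2])
-\PP(D,\ \text{the root fires in }[t,t+1])\longrightarrow0
\label{eq:async}
\end{equation}
as $t\to\infty$ through the integers. We do not prove Eq.~\eqref{eq:async}, and
it is used only in this section.

\begin{theorem}
\label{th:async}
There are $K_2$ and $g_2$, depending only on $l_1$ and $l_2$, such that
conclusions (i) and (ii) of Theorem~\ref{th:rebirth} hold whenever $K\ge K_2$,
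$g\ge g_2$ and the network is asynchronous.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:rebirth} we may assume $g\le K^{1/3}L^7$, so that
$G\le K^{-1/2}$. Fix $\UU$. By Eq.~\eqref{eq:async}, the function
$\phi=\langle\text{the root fires in }t+[k,k+1]\rangle$ does not depend on the
integer $k$. Call the root \emph{available} if $\phi>0$, and likewise for the
other neurons. By (a), an unavailable neuron has
$\langle\text{it fires in }t+W\rangle=0$ for every bounded $W$. Let
$\alpha=\PP(\phi>0)$ and $R=g\alpha$.

\emph{Step 1: $R$ is large.} Fix an integer $T\ge1$. Take $g$ so large that
$n_g<1$ and $z_g\ge\max(B/2,\,B-e^{-T}/2)$. Apply
Proposition~\ref{pr:finite} with $\epsilon=e^{-T}/2$. For large $t$ we have
$Z\ge B-e^{-T}$ on $[t,t+T]$, except with probability
$\zeta\le C_T\exp(-c_T\sqrt K)$. When this bound on $Z$ holds, the root fires
at most once in $[t,t+T]$, because a second spike would have $y\ge e^{-T}$ and
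would violate Eq.~\eqref{eq:spike}. Summing over the $T$ unit intervals,
\[
T\,\EE\phi\le\EE\langle\text{the root fires in }t+[0,T]\rangle+T\zeta
\le\alpha+T\zeta .
\]
On the other hand,
$y(t)\le l_2\sum_{k\ge0}e^{-k}\,1\{\text{the root fires in }[t-k-1,t-k]\}$.
With Eq.~\eqref{eq:mean} this gives $B/2\le2gl_2\,\EE\phi$. Hence
$R\ge T[B/(4l_2)-g\zeta]\ge TB/(8l_2)$ for large $K$. Thus $R$ exceeds any
prescribed constant once $g_2$ and $K_2$ are large enough.

\emph{Step 2: silences of length proportional to $R$.} The number of available
inputs is binomial with mean $R/G\ge R\sqrt K$. It lies between $R/(2G)$ and
$2R/G$, except with probability at most $K^{-3}$. In that case we can form
$\lfloor R/(42B)\rfloor$ disjoint teams, each of
$\lceil e^3B/G\rceil\le21B/G$ available inputs. If all members of a team fire
in $t+[k-2,k-1]$, then $Z\ge B$ on $t+[k,k+1]$. Assigning the teams to
consecutive values of $k$ and using (a) and (b), we obtain
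\begin{equation}
\pi(S)\le K^{-3},\qquad S=\frac{R}{42B}-3 .
\label{eq:S}
\end{equation}

\emph{Step 3: $R$ is of order $g$.} With probability at least $1-2K^{-2}$, the
root has at most $2R/G$ available inputs and each of them can be silent on
$[-S,0]$. The other inputs can be silent on $[-2\Lambda,0]$. It is then
possible that
\[
Z(t)\le2Rl_2e^{-S}+l_2/g\le B/8 ,
\]
where we used that $R$ and $g$ are large. If also $b\ge B/2$, which has
probability at least $1/2$, then Eq.~\eqref{eq:always} gives $y(t)\ge B/4$ for
large $t$. By Eq.~\eqref{eq:decay} the root has then fired within a bounded
time before $t$, so it is available. Therefore $\alpha\ge1/3$, and
$S\ge g/(126B)-3\ge4\Lambda$ for large $g$. Equation~\eqref{eq:S} implies
Eq.~\eqref{eq:seed}, and Lemma~\ref{le:amplify} applies.
\end{proof}

\section{Discussion}
\label{sec:disc}

Take $l_1>1$ with $(l_2-1)^2>4l_1(l_1-1)$, and fix a large in-degree.
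Theorems~\ref{th:death} and~\ref{th:rebirth} show that $n_A^\infty$ equals one
at weak coupling, is smaller than one on an intermediate interval, and equals
one again at all sufficiently strong couplings. This establishes the death and
rebirth observed in Ref.~\cite{source} for the deterministic dynamics, and
shows that the minimum does not disappear at long times. In the strongly
coupled phase there are no permanent winners either. Almost every neuron has
unbounded inter-spike intervals, so its train is not eventually periodic, and
independently sampled neurons pass through every pattern of bursts and
silences.

Rebirth can nevertheless be very slow. For $l_1>1$ and $g=\sqrt K$, take
$t_0=\ln K$ and $\epsilon=1/\ln K$ in Proposition~\ref{pr:finite}. The fraction
of neurons seen to fire during a time $\exp(K^{1/3})$ then tends to zero as
$K\to\infty$, although $n_A^\infty=1$ for every large $K$. A simulation of
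limited length can thus show a winner-takes-all state in a network where almost
surely no neuron is dead.

The exponent $1/3$ has a simple heuristic meaning. For $1\ll g\ll K$ the
winners of the mean-field theory occupy a band of excitabilities of width about
$1/g$, up to logarithms, while the input fluctuates by about $\sqrt{g/K}$. The
two scales meet at $g\sim K^{1/3}$. We do not claim that this is the threshold
for complete rebirth. Indeed, for the distributions just mentioned,
Theorems~\ref{th:death} and~\ref{th:async} place that threshold between two
constants independent of $K$, provided the dynamics is asynchronous. Removing
this proviso is the main problem left open.

The results have other limits. The constant $K_0$ is very large, so the rebirth
theorems do not cover the in-degrees used in simulations. We give no upper
bound on the time needed for rebirth. Because of the order of limits in
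Eq.~\eqref{eq:ninf}, the rebirth theorems say nothing about the attractor
eventually reached at fixed $N$. Finally, Lemma~\ref{le:volley} uses the fact
that inhibition acts at once, so delays and slow synapses require a further
argument.

\section*{APPENDIX A: Thermodynamic Limit}

We prove Proposition~\ref{pr:limit}. Since pulses are transmitted instantly,
the point is to rule out influences arriving from infinity in finite time.

\emph{A density bound.} Fix $T$, a time $\tau\le T$, an excitability $I>1$, and
$K$ input trains with inter-spike intervals at least $\ln(1+1/B)$. Let the
initial potential $x$ be uniform in $[0,1)$, with the convention $v(0^-)=x$.
Record the number of spikes of the neuron before $\tau$, and the number of
input pulses strictly preceding each of them. The number of possible records is
bounded in terms of $K$, $T$ and $B$. By Eq.~\eqref{eq:solution}, the spike
times satisfy
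\[
b\,e^{t_n}=I-x+\sum_{k<n}e^{t_k}+G\sum_{u<t_n}e^{u},
\]
where $u$ runs over the input pulses. For a fixed record, each $e^{t_n}$ is
therefore a decreasing affine function of $x$. Hence $e^\tau v(\tau^-)$ is
affine in $x$ with slope at least one. It follows that $v(\tau^-)$ has a
density bounded by a constant depending only on $K$, $T$ and $B$.

\emph{Finite range of influence.} Cut the tree at depth $n$ and allow arbitrary
spike trains at that depth. We define times $\tau_i$ such that the train of $i$
on $[0,\tau_i)$ is determined by the labels of depth less than $n$ in its
subtree. At depth $n$ put $\tau_i=0$. At smaller depth put
\[
\tau_i'=\min_{j\to i}\tau_j,\qquad
\tau_i=\tau_i'+\ln\frac{I_i-v_i(\tau_i'^{\,-})}{b_i}.
\]
The potential of $i$ is determined before $\tau_i'$. Without further input it
would reach threshold at $\tau_i$. Further pulses can only delay it, so $i$
does not fire in $[\tau_i',\tau_i)$, as required.

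The time $\tau'_i$ and the pulses received before it depend only on labels
strictly upstream of $i$. Conditionally on these labels, the density bound
gives, for $0<\delta\le1$,
\[
\PP(\tau_i'\le T,\ \tau_i-\tau_i'\le\delta\mid\text{labels upstream of }i)
\le H\delta,\qquad H=H(K,T,B).
\]
If the root has $\tau\le T$, there is a path from it to depth $n$ along which
the $n$ increments $\tau_i-\tau'_i$ add up to at most $T$. At least half of
them are at most $2T/n$. Conditioning successively along the path, and summing
over paths and subsets, we obtain for large $n$
\[
\PP(\tau\le T)\le K^n\,2^n\,(2HT/n)^{n/2}.
\]
This bound is summable in $n$.

\emph{Conclusion.} Almost surely, for every neuron and every $T$, the train on
$[0,T]$ is determined by finitely many generations of labels, whatever happens
further upstream. The solutions with silent boundary at depth $n$ therefore
stabilize as $n\to\infty$. Their limit solves Eq.~\eqref{eq:model}, and any
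other solution coincides with it. A spike at a prescribed time $t$ requires
$v(t^-)=1$, which has probability zero by the density bound.

In the finite network, the upstream neighborhoods of depth $n$ of two given
neurons are disjoint $K$-ary trees with probability tending to one. Letting
first $N$ and then $n$ diverge, the mean of $n_A^N(t_0,t_S)$ converges to
$n_A(t_0,t_S)$ and its variance converges to zero. \qed

\section*{APPENDIX B: A One-Sided Hypercontractive Inequality}

We prove Lemma~\ref{le:hyper}. The reduction to one coordinate is the classical
one of Bonami and Beckner~\cite{bonami,beckner}. Related one-sided noise
operators on the discrete cube appear in Refs.~\cite{keevash,chang}.

Let $K=1$. If $f(\emptyset)=0$, then $f$ vanishes. Otherwise normalize
$f(\emptyset)=1$ and put $h=1-f(X)$. This variable lies in $[0,1]$ and vanishes
when $X=\emptyset$. By the Cauchy--Schwarz inequality, $u=\EE[h\mid\xi]$
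satisfies $u^2\le\epsilon\,\EE[h^2\mid\xi]$. Since $q\ge2$, Taylor's formula
gives $(1-u)^q\le1-qu+q(q-1)u^2/2$. Using $(q-1)\epsilon=1$ and then
Bernoulli's inequality,
\[
\EE(1-u)^q\le1-q\,\EE h+\frac q2\,\EE h^2
=1+\frac q2\,(\EE f^2-1)\le(\EE f^2)^{q/2}.
\]

For general $K$, write $\xi'=(\xi_2,\dots,\xi_K)$ and
$F(x,\xi')=\EE[f(x,X_2,\dots,X_K)\mid\xi']$, using regular conditional laws.
For fixed $\xi'$ this function is nonnegative and is largest at $x=\emptyset$.
Hence
\[
\big\|\EE[f\mid\xi_1,\xi']\big\|_q
\le\big\|\,\|F\|_{L^2(X_1)}\big\|_{L^q(\xi')}
\le\big\|\,\|F\|_{L^q(\xi')}\big\|_{L^2(X_1)}
\le\|f\|_2 .
\]
The first inequality is the case $K=1$, the second is Minkowski's inequality
for $q\ge2$, and the third is the induction hypothesis at fixed $X_1$. \qed

\end{document}
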